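# The Cost of Adaptation in the Jasra–Wang Sequential Monte Carlo Algorithm for Permanents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jasra and Wang proposed a sequential Monte Carlo (SMC) algorithm for the permanent of a binary $n\times n$ matrix. Its $N$ particles learn $n^2$ hole weights over $r$ cooling steps and estimate the permanent in the same pass. They argued heuristically that its cost is at least of order $n^4\log^4 n$. We prove lower bounds of this order. We assume multinomial resampling at every step, a small regularizing constant, and an input-independent schedule along which no partition function falls by more than a factor 2 per step. We show that every such schedule has $r=\Omega(n\log^2 n)$. Suppose that mutation returns exact samples, $r\le n^2$ and $n^2r/N\to\alpha\in[0,\infty]$. Then, for all matrices with positive permanent, the ratio of the estimate to the permanent converges in probability to $e^{-\alpha}$. In this setting, order $n^4\log^4 n$ particle moves are necessary, and with the best schedule they are sufficient. For arbitrary mutation kernels and almost all matrices, $\Omega(n^4\log^4 n)$ moves are needed to keep both the weights and the running estimates within a factor 2 of their targets. The cause is a bias created by the adaptation. With exact mutation, a different estimate from the same particles needs only $\mathcal O(n^3\log^3 n)$ moves.

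## 1 Introduction

Let $A=(a_{ij})$ be an $n\times n$ matrix with entries in $\{0,1\}$. Its permanent
$$
\mathrm{per}(A)=\sum_{\sigma\in S_n}\prod_{i=1}^n a_{i\sigma(i)}
$$
counts the perfect matchings of the associated bipartite graph $G=(U,V,E)$. Jerrum, Sinclair and Vigoda (JSV) [9] approximate it in polynomial time by annealing a distribution on perfect and near-perfect matchings. At each temperature they learn $n^2$ *hole weights*, one for each possible pair of unmatched vertices. The running time was reduced to $\mathcal O(n^7\log^4 n)$ in [4], using $\mathcal O(n\log^2 n)$ temperatures, and recently to $\tilde{\mathcal O}(n^6)$ in [6] and $\tilde{\mathcal O}(n^3)$ in [5]. These algorithms learn the weights first and then estimate the permanent from fresh samples.

Jasra and Wang [7] proposed doing both tasks at once with a population of $N$ particles. They gave a variance bound for a non-adaptive version in which the weights are supplied. They then multiplied its cost by $n^2$, to account for updating the weights, and put forward $n^4\log^4 n$ as a lower bound for the adaptive algorithm. This is a heuristic: it starts from an upper bound, and the update takes only $\mathcal O(N+n^2)$ operations per temperature. They left open the non-asymptotic analysis of the adaptive algorithm, including concentration of the learned weights.

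In this article we ask how far that cost can be reduced by a better Markov kernel or a better schedule. We count *particle moves*, so a run with $r$ cooling steps costs $Nr$, however expensive the kernel is. As in the theorems of [7], resampling is multinomial and occurs at every step. The constant that guards against division by zero is taken small; see (A2). The statements below concern large $n$, matrices with positive permanent, and *universal* schedules. These are the schedules that reach activity $1/n!$ and along which, for every input, no partition function falls by more than a factor 2 per step.

1. Every universal schedule has $r=\Omega(n\log^2 n)$. The schedule of [4] therefore has optimal order among them (Lemma 3.3).
2. Suppose that each mutation is an exact draw from the current target and that $r\le n^2$. If $n^2r/N\to\alpha$, the estimate divided by $\mathrm{per}(A)$ converges to $e^{-\alpha}$. The optimal cost for fixed accuracy is thus $\Theta(n^4\log^4 n)$, on every matrix (Corollary 3.1).
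3. With arbitrary kernels, keeping the weights and the running estimates within a factor 2 requires $N=\Omega(n^3\log n)$ on every matrix, and $N=\Omega(n^3\log^2 n)$ on almost all matrices (Theorem 3.1 and Corollary 3.1).
4. On the all-ones matrix, with any number of JSV steps per mutation and $r\le n^2$, it is the final estimate that fails. It is $o(\mathrm{per}(A))$ in probability when $Cn^2\log n\le N=o(n^2r)$ (Theorem 3.4).
5. In the setting of item 2, $\mathcal O(n^2\log n)$ particles suffice to learn the weights. They also suffice for the permanent if the estimate is changed (Theorem 3.3).

The argument behind the bounds on $N$ is as follows. The algorithm implicitly estimates $n^2+1$ partition functions, one per hole pattern, and at each step it multiplies each estimate by a random factor. A particle contributes to only one pattern, so these factors are negatively dependent. Their geometric mean loses a fraction of order $n^2/N$ at every step, whatever the law of the particles. Accurate weights force all the estimates, including that of the permanent, to follow this geometric mean.

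The weight update is of multicanonical type [1]. Feedback from a finite population is a known source of bias in diffusion Monte Carlo [13]. Population annealing has a free-energy bias of order $1/N$ that can be read off from the variance across runs [11]; the bias found here cannot. The limit theorems for adaptive SMC in [2] fix the model and let $N\to\infty$, so they do not detect an effect of order $1/N$. Lower bounds of a different kind are known for sequential importance sampling [3] and for non-adaptive SMC with a slowly mixing kernel [10]. A lower bound on non-adaptive schedules for general partition functions is proved in [12]. Lemma 3.3 obtains one using only binary permanents.

Section 2 recalls the algorithm. Section 3 contains the complexity analysis, and Section 4 discusses its scope. The proofs of Theorems 3.3 and 3.4 are in the appendix.

## 2 Computational Algorithms

### 2.1 Simulated Annealing

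Let $n\ge2$, $\mathcal J=\{0\}\cup(U\times V)$ and $m=|\mathcal J|=n^2+1$. In the complete bipartite graph on $(U,V)$, let $\mathsf M_0$ be the set of perfect matchings. Let $\mathsf M_{(u,v)}$ be the set of matchings that leave exactly $u$ and $v$ unmatched. We call these $m$ sets *classes* and write $\mathsf M$ for their union. Let $k(M)=|M\setminus E|$.

A *schedule* is a sequence of activities $1=\lambda_0>\dots>\lambda_r>0$. Put
$$
\Xi_p(j)=\sum_{M\in\mathsf M_j}\lambda_p^{k(M)},\qquad
g_p(M)=\Big(\frac{\lambda_{p+1}}{\lambda_p}\Big)^{k(M)},\qquad
\bar g_p(j)=\frac{\Xi_{p+1}(j)}{\Xi_p(j)} .
$$
Given weights $w:\mathcal J\to(0,\infty)$ with $w(0)=1$, the target at time $p$ gives $M\in\mathsf M_j$ probability proportional to $w(j)\lambda_p^{k(M)}$. The *ideal weights* $w_p^*(j)=\Xi_p(0)/\Xi_p(j)$ make all classes equally likely. Initially $\Xi_0(0)=n!$ and $w_0^*(u,v)=n$.

The JSV kernel holds with probability $1/2$. Otherwise it makes the following proposal and applies the Metropolis rule.

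- From a perfect matching, delete a uniformly chosen edge.
- From $M\in\mathsf M_{(u,v)}$, choose $z$ uniformly in $U\cup V$. If $z\in\{u,v\}$, add $(u,v)$. Otherwise delete the edge at $z$ and join $z$ to the hole on the opposite side.

### 2.2 The Adaptive SMC Algorithm

Fix $\delta>0$. With resampling at every step, the algorithm of [7, Section 2.2] is the following.

1. Set $w_0^N=w_0^*$ and $\hat P_0=n!$. Draw $M_0^1,\dots,M_0^N$ independently from the target at time $0$. Perform steps 2–4 for $p=0,\dots,r-1$.
2. For $j\in\mathcal J$ compute
$$
S_p(j)=\sum_{i=1}^N\mathbb I_{\mathsf M_j}(M_p^i)\,g_p(M_p^i),\qquad
w_{p+1}^N(j)=\frac{S_p(0)+\delta}{S_p(j)/w_p^N(j)+\delta}.
$$
3. For $M\in\mathsf M_j$ put $G_{p,N}(M)=g_p(M)\,w_{p+1}^N(j)/w_p^N(j)$. Set
$$
\hat P_{p+1}=\hat P_p\cdot\frac1N\sum_{i=1}^N G_{p,N}(M_p^i).
$$
4. Independently for each $i$, select a particle with probability proportional to $G_{p,N}$ and move it with a Markov kernel $K_{p+1}$ to obtain $M_{p+1}^i$.

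The running estimate $\hat P_p$ approximates $\Xi_p(0)$, and the output is $\hat P_r$. In [7], $K_p$ is the JSV kernel for the weights $w_p^N$. We allow any kernel, possibly depending on all earlier generations. We say that mutation is *exact* if $K_p(M,\cdot)$ is, for every $M$, the target at time $p$ with weights $w_p^N$.

## 3 Complexity Analysis

### 3.1 Notation and Assumptions

For $f:\mathcal J\to\mathbb R$ write $\langle f\rangle=\frac1m\sum_jf(j)$. If $f\ge0$, write $\mathrm{gm}(f)=\prod_jf(j)^{1/m}$. The letters $c,C$, and the constants implicit in $\mathcal O(\cdot)$, denote positive absolute constants.

We use $\mathbb E_p$ for expectation given generations $0,\dots,p-1$. Under $\mathbb E_p$, the quantities $w_p^N$ and $\hat P_p$ are fixed and $M_p^1,\dots,M_p^N$ are i.i.d. Let $X_p(j)$ be the number of these particles in class $j$, and put
$$
\kappa_j=\min_{M\in\mathsf M_j}k(M),\qquad
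\theta=\frac{n^2}{\max\{N,m\}},\qquad
\zeta=\Big(\frac{m\log m}{N}\Big)^{1/2}.
$$
Note that $\theta\le1$ and $1/N\le5\theta/4$. We make two assumptions.

**(A1)** $\mathrm{per}(A)>0$, and $\bar g_p(j)\ge1/2$ for all $p<r$ and $j\in\mathcal J$.

**(A2)** $\delta\,w_p^*(j)\le1/(100m)$ for all $p\le r$ and $j\in\mathcal J$.

A schedule is *universal* if $\lambda_r\le1/n!$ and (A1) holds for every binary $n\times n$ matrix with positive permanent. By [4, Lemmas 3.1 and 3.2], the schedule of that paper, which [7] adopts, is universal and has $r=\mathcal O(n\log^2n)$.

If $\mathrm{per}(A)>0$ then $\kappa_j\le1$, so (A2) holds whenever $\delta\le\lambda_r/(100m\,n!)$. In [7] a fixed small $\delta$ is suggested, but for polynomial $N$ the weights cannot be learned unless $\delta$ depends on $n$. Indeed, step 2 caps them at $1+N/\delta$, whereas the identity matrix has ideal weights of order $1/\lambda_r$.

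We measure errors by the ratios
$$
R_p=\frac{\hat P_p}{\Xi_p(0)},\qquad
H_p(j)=\frac{\hat P_p}{w_p^N(j)\,\Xi_p(j)}=R_p\,\frac{w_p^*(j)}{w_p^N(j)} .\tag{1}
$$
Thus $H_p(j)$ compares the implicit estimate $\hat P_p/w_p^N(j)$ with $\Xi_p(j)$. We have $H_p(0)=R_p$ and $H_0\equiv1$. Put
$$
\tilde S_p(j)=S_p(j)+\delta w_p^N(j),\qquad
\tau_p=\sum_j\frac{S_p(j)}{\tilde S_p(j)}\le m .
$$
Step 2 reads $w_{p+1}^N(j)=w_p^N(j)\tilde S_p(0)/\tilde S_p(j)$. The particles of class $j$ therefore have total $G_{p,N}$-weight $\tilde S_p(0)S_p(j)/\tilde S_p(j)$. It follows that $\hat P_{p+1}=\hat P_p\tau_p\tilde S_p(0)/N$, and so
$$
H_{p+1}(j)=H_p(j)\,\frac{\tau_p\,\tilde S_p(j)}{N\,\bar g_p(j)} .\tag{2}
$$

### 3.2 Technical Results

The first lemma gives the loss in one step.

**Lemma 3.1.** *Let $Z^1,\dots,Z^N$ be i.i.d. vectors in $[0,\infty)^{\mathcal J}$, each with at most one non-zero coordinate, and suppose that $\langle\mathbb EZ^1\rangle\le1$. Let $\xi=\sum_i\omega_iZ^i$, where the $\omega_i\ge0$ are deterministic and sum to one. Then for every $x\ge0$,*
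$$
\mathbb E[\mathrm{gm}(\xi+x)]\le e^{-\theta/2}(1+3x).
$$

*Proof.* By adding vectors of weight zero we may assume $N\ge m$; this does not change $\theta$. A cyclic shift of $(\omega_i)$ preserves the law of $\xi$, and $\mathrm{gm}$ is concave. Averaging over the shifts reduces the claim to the case $\omega_i=1/N$.

Let $\mu_j=\mathbb EZ^1(j)$, and let $B\subseteq\mathcal J$ have $\ell$ elements. In the expansion of $\prod_{j\in B}\xi(j)$, any term that uses the same vector twice vanishes. Hence
$$
\mathbb E\prod_{j\in B}\xi(j)=\frac{N(N-1)\cdots(N-\ell+1)}{N^\ell}\prod_{j\in B}\mu_j\le e^{-\ell(\ell-1)/(2N)}\prod_{j\in B}\mu_j .
$$
Since $\ell(\ell-1)\ge m(m-1)-2m(m-\ell)$ and $e^{m/N}\le3$, the exponential is at most $e^{-m\theta/2}\,3^{m-\ell}$. Multiplying by $x^{m-\ell}$ and summing over $B$ gives
$$
\mathbb E\prod_j(\xi(j)+x)\le e^{-m\theta/2}\prod_j(\mu_j+3x)\le e^{-m\theta/2}(1+3x)^m ,
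$$
where the last step is the arithmetic–geometric mean inequality. Jensen's inequality for the $m$th root completes the proof. ∎

The next lemma identifies the activities at which a class is dominated by its matchings with the fewest non-edges. Comparing numbers of matchings through augmenting paths is a standard device; see [8].

**Lemma 3.2.** *Let $z_j$ be the number of $M\in\mathsf M_j$ with $k(M)=\kappa_j$, and let $\Lambda=2^n$. If $2n\Lambda\lambda_p\le1$, then for every $j$,*
$$
z_j\le\lambda_p^{-\kappa_j}\,\Xi_p(j)\le(1+2n\Lambda\lambda_p)\,z_j .
$$
*For all but an $o(1)$ fraction of binary matrices, $\mathrm{per}(A)>0$ and the same statement holds with $\Lambda=n^3$.*

*Proof.* Let $G_j$ be $G$ with the holes of class $j$ removed. Let $q_l$ be its number of matchings of size $l$, and let $\nu$ be its maximum matching size. We first show that $q_l\le\Lambda q_{l+1}$ for $l<\nu$.

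Given a matching $M$ of size $l$, choose a shortest augmenting path $u_1,v_1,\dots,u_t,v_t$. Augmenting gives a matching $M'$ with
$$
B:=M'\setminus M=\{(u_i,v_i):i\le t\},\qquad M\setminus M'=\{(u_{i+1},v_i):i<t\}.
$$
By minimality, $G_j$ has no edge $(u_i,v_{i'})$ with $i'>i$. Draw an arc from one element of $B$ to another when the $U$-end of the first is adjacent to the $V$-end of the second. This digraph is acyclic and contains the Hamiltonian path $t\to t-1\to\dots\to1$. An acyclic digraph has at most one Hamiltonian path. So the set $B$ determines its own ordering, and $(M',B)$ determines $M$. There are at most $2^n$ choices of $B\subseteq M'$, and at most $n^3$ if always $t\le3$.

Every completion of a maximum matching uses only non-edges, so $z_j=q_\nu\kappa_j!$. The number of $M\in\mathsf M_j$ with $k(M)=\kappa_j+l$ is at most $q_{\nu-l}(\kappa_j+l)!\le(n\Lambda)^lz_j$. Summing the geometric series gives the displayed bounds.

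By Hoeffding's inequality and union bounds, almost all matrices have every row and column sum at least $n/4+1$, and have no zero submatrix of order $\lceil n/4\rceil$. For such a matrix, take a non-perfect matching of $G_j$ and unmatched vertices $u\in U$ and $v\in V$. If either has an unmatched neighbour, there is an augmenting path with $t=1$. Otherwise, the partners of the neighbours of $u$ and the partners of the neighbours of $v$ form two sets of size at least $n/4$. An edge joins these sets, and it yields an augmenting path with $t\le3$. This also shows that $G$ has a perfect matching. ∎

In particular, if $\mathrm{per}(A)>0$ and $\lambda_p\le4^{-n}$, then
$$
\mathrm{per}(A)\le\Xi_p(0)\le(1+2n2^{-n})\,\mathrm{per}(A).\tag{3}
$$

**Lemma 3.3.** *For large $n$, every universal schedule has at least $cn\log^2n$ indices $p<r$ with $\lambda_p\le n^{-5}$. It has at least $cn\log n$ indices $p<r$ with $\lambda_p\le4^{-n}$.*

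*Proof.* Put $\beta_p=\log(1/\lambda_p)$ and fix $p$ with $\beta_p\le\sqrt n$. Let $L=2+\lceil12\beta_p/\log n\rceil$ and $d=\lfloor n/L\rfloor$. For large $n$ we have $d\ge\sqrt n$ and $dL\ge n/2$.

Consider the matrix formed of $L\times L$ blocks of order $d$, with identity blocks on the diagonal, all-ones blocks just above the diagonal, and zeros elsewhere. Let $A$ be its direct sum with the identity of order $n-dL$. Then $\mathrm{per}(A)=1$.

There are $(d!)^L\ge n^{dL/3}$ permutations that map each block onto the next one cyclically and fix the remaining points. Each uses exactly $d$ zeros of $A$. Hence
$$
\Xi_p(0)\ge n^{dL/3}e^{-\beta_pd}\ge n^{dL/4}.
$$

Along a non-trivial cycle of any permutation, a step that uses a one of $A$ advances by one block. Among any $L$ consecutive steps, at least one therefore uses a zero. So a permutation with $k$ zeros moves at most $kL$ points. At most $\binom nx x!\le n^x$ permutations move $x$ or fewer points. The permutations with $k\le d/6$ thus contribute at most $n^{dL/6}\le\Xi_p(0)/4$ to $\Xi_p(0)$. By (A1) for this matrix,
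$$
\tfrac12\le\bar g_p(0)\le\tfrac14+e^{-(\beta_{p+1}-\beta_p)d/6}.
$$
Consequently
$$
\beta_{p+1}-\beta_p\le\frac9d\le\frac{18L}{n}\le C\,\frac{\beta_p+\log n}{n\log n}.
$$

So, while $\beta_p\le\sqrt n$, each step multiplies $\beta_p+\log n$ by at most $1+C/(n\log n)$. At the first index with $\beta_p\ge5\log n$, this quantity is at most $7\log n$. It must later exceed $\sqrt n$, since $\beta_r\ge\log n!$. That takes at least $cn\log^2n$ steps.

For the second claim, note that the identity matrix has a class with $\kappa_j=1$. Hence (A1) forces $\lambda_{p+1}\ge\lambda_p/2$. After the first activity that is at most $4^{-n}$, at least $\log_2n!-2n-1$ steps remain. ∎

### 3.3 Main Results and Interpretation

Let $\mathcal W_p$ be the event that $\frac12w_q^*(j)\le w_q^N(j)\le2w_q^*(j)$ for all $q\le p$ and all $j$. This is the accuracy that [4, 7, 9] require of the weights. Put
$$
D_s=\prod_j\bigg(\frac{\lambda_s^{-\kappa_j}\,\Xi_s(j)}{\lambda_r^{-\kappa_j}\,\Xi_r(j)}\bigg)^{1/m}.
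$$
By Lemma 3.2, $D_s\le2$ when $2n\Lambda\lambda_s\le1$. For the all-ones matrix, $D_0=1$.

Our first theorem does not even require the kernels to leave the targets invariant.

**Theorem 3.1.** *Assume (A1–2). For arbitrary kernels, every $N\ge1$ and every $0\le s<r$,*
$$
\mathbb E\Big[\mathbb I_{\mathcal W_r}\frac{R_r}{R_s}\Big]\le4D_s\,e^{-(r-s)\theta/3}.
$$

*Proof.* The maximum of $g_p$ on class $j$ is $\sigma_p(j)=(\lambda_{p+1}/\lambda_p)^{\kappa_j}$. Hence $S_p(j)\le\sigma_p(j)X_p(j)$ and $\sigma_p(j)\ge\bar g_p(j)\ge1/2$. On $\mathcal W_p$, (2) and (A2) give
$$
H_{p+1}(j)\le H_p(j)\,\frac{\sigma_p(j)}{\bar g_p(j)}\Big(\frac mNX_p(j)+\frac1{25N}\Big).
$$
The event $\mathcal W_p$ is determined before generation $p$ is drawn. Apply Lemma 3.1 under $\mathbb E_p$, with $Z^i(j)=m\,\mathbb I_{\mathsf M_j}(M_p^i)$. Since $3/(25N)\le\theta/6$, we obtain
$$
\mathbb E_p\big[\mathbb I_{\mathcal W_{p+1}}\mathrm{gm}(H_{p+1})\big]\le e^{-\theta/3}\,\mathrm{gm}(\sigma_p/\bar g_p)\,\mathbb I_{\mathcal W_p}\,\mathrm{gm}(H_p).
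$$
The product of $\mathrm{gm}(\sigma_p/\bar g_p)$ over $s\le p<r$ equals $D_s$. Iterating gives
$$
\mathbb E\Big[\mathbb I_{\mathcal W_r}\frac{\mathrm{gm}(H_r)}{\mathrm{gm}(H_s)}\Big]\le D_s\,e^{-(r-s)\theta/3}.
$$
On $\mathcal W_r$, (1) gives $R_r\le2\,\mathrm{gm}(H_r)$ and $R_s\ge\frac12\mathrm{gm}(H_s)$, which completes the proof. ∎

With exact mutation, every step contributes to the loss and no condition on the learned weights is needed.

**Theorem 3.2.** *Assume (A1–2) and exact mutation. For every $N\ge1$,*
$$
\mathbb E[\hat P_r]\le2e^{-r\theta/3}\,\Xi_r(0).
$$

*Proof.* Let $\pi_p(j)$ be the probability of class $j$ under the target at time $p$ with weights $w_p^N$. By (1), it is proportional to $1/H_p(j)$. Thus, with $Y_p=1/\langle1/H_p\rangle$, we have $m\pi_p(j)H_p(j)=Y_p$ for every $j$. Put
$$
\xi_p(j)=\frac{S_p(j)}{N\pi_p(j)\bar g_p(j)} .
$$
Exact mutation gives $\mathbb E_p\xi_p(j)=1$. By (1) and (2),
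$$
H_{p+1}(j)=\frac{\tau_p}m\Big(Y_p\,\xi_p(j)+\frac{m\delta w_p^*(j)}{N\bar g_p(j)}R_p\Big)\le Y_p\,\xi_p(j)+\epsilon R_p,\qquad\epsilon=\frac1{50N}\le\frac\theta{40}.\tag{4}
$$

Let $T_p=Y_p+3\epsilon R_p$. Taking $j=0$ in (4) gives $\mathbb E_pR_{p+1}\le T_p$. The harmonic mean $Y_{p+1}$ is at most $\mathrm{gm}(H_{p+1})$, so Lemma 3.1 gives $\mathbb E_pY_{p+1}\le e^{-\theta/2}T_p$. Therefore
$$
\mathbb E_pT_{p+1}\le(e^{-\theta/2}+3\epsilon)\,T_p\le e^{-\theta/3}\,T_p .
$$
It follows that $\mathbb ER_r\le\mathbb ET_{r-1}\le(1+3\epsilon)e^{-(r-1)\theta/3}\le2e^{-r\theta/3}$. ∎

**Remark 3.1.** The alternative estimate in [7] is $m\hat P_r$ times the fraction of final particles that are perfect matchings of $G$. Under exact mutation its mean is $\mathrm{per}(A)\,\mathbb EY_r$, so it obeys the same bound. Theorem 3.2 also holds when resampling is triggered by the effective sample size, provided the importance weights are normalized to sum to $N$. The proof is unchanged, because Lemma 3.1 allows unequal $\omega_i$.

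The next theorem finds the size of the loss and shows that it is not caused by inaccurate weights. It also treats the classical product of ratios, computed from the same particles:
$$
\tilde P=n!\prod_{p=0}^{r-1}\frac{S_p(0)}{X_p(0)},
$$
with $\tilde P=0$ if a denominator vanishes.

**Theorem 3.3.** *Assume (A1–2), exact mutation, $r\le n^2$ and $\zeta\le c_0$, where $c_0>0$ is a small absolute constant.*

*(a) With probability at least $1-2/m$, $|w_p^N(j)/w_p^*(j)-1|\le C\zeta$ for all $p\le r$ and all $j$.*

*(b) With probability at least $1-C/\log n$,*
$$
\Big|\log\frac{\hat P_r}{\Xi_r(0)}+\frac{n^2r}N\Big|\le C\zeta\Big(1+\frac{n^2r}N\Big).
$$

*(c) For every $\varepsilon>0$, $\ \mathbb P\big(|\tilde P/\Xi_r(0)-1|>\varepsilon\big)\le2/m+C\zeta^2/\varepsilon^2$.*

**Remark 3.2.** With weights within a factor 2 of ideal, the JSV kernel has relaxation time $\mathcal O(n^4)$ [4]. Each state then has probability at least $\lambda_r^n/(4m\,n!)$. So $\mathcal O(n^4\log(Nm\,n!/\lambda_r^n))$ steps come within total variation distance $1/(Nm^2)$ of an exact draw. By coupling, Theorem 3.3 holds for mutations of this length, with each failure probability increased by $\mathcal O(1/m)$.

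On the all-ones matrix the initial weights remain ideal throughout, so there is nothing to learn. The loss still occurs, for any number of JSV steps.

**Theorem 3.4.** *Let $A$ be the all-ones matrix, and let each $K_p$ consist of any positive number of JSV steps with weights $w_p^N$. Assume (A2), $r\le n^2$, $\zeta\le c_0$ and that $n$ is large. Then $\mathbb P(\mathcal W_r)\ge1-2/m$, and for every $y>0$,*
$$
\mathbb P\big(\hat P_r\ge y\,\mathrm{per}(A)\big)\le\frac2m+\frac4y\exp\Big(-\frac{n^2r}{3N}\Big).
$$

Call a run *accurate* if $\mathcal W_r$ holds and $R_p\in[\frac12,2]$ for all $p$.

**Corollary 3.1.** *Let $n\to\infty$, with universal schedules, matrices of positive permanent, and (A2).*

*(a) For arbitrary kernels and large $n$, the probability of an accurate run is at most $32\exp(-c\,\theta\,n\log n)$. For all but an $o(1)$ fraction of matrices it is at most $32\exp(-c\,\theta\,n\log^2n)$.*

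*(b) If mutation is exact, $r\le n^2$ and $n^2r/N\to\alpha\in[0,\infty]$, then*
$$
\hat P_r/\mathrm{per}(A)\to e^{-\alpha}\quad\text{in probability.}
$$
*When $\alpha=\infty$, the condition $r\le n^2$ is not needed.*

*Proof.* (a) Let $s$ be the first index with $\lambda_s\le4^{-n}$, or with $\lambda_s\le n^{-5}$ for the second claim. Lemma 3.2 gives $D_s\le2$, and Lemma 3.3 bounds $r-s$ from below. An accurate run has $R_r/R_s\ge1/4$. Now apply Markov's inequality to Theorem 3.1.

(b) By (3), $\Xi_r(0)/\mathrm{per}(A)\to1$. By Lemma 3.3, $r\ge cn\log^2n$. If $\alpha=\infty$, then $r\theta\to\infty$ and Theorem 3.2 applies. Otherwise $\zeta^2=(mr/N)(\log m)/r\to0$ and Theorem 3.3(b) applies. ∎

Under exact mutation, fixed accuracy thus requires $N=\Omega(n^2r)$. The cost is then $Nr=\Omega(n^2r^2)=\Omega(n^4\log^4n)$ for every universal schedule, and the schedule of [4] attains this order. Even with exact samples at unit cost, the algorithm is slower than the $\tilde{\mathcal O}(n^3)$ method of [5]. In contrast, Theorem 3.3(c) shows that $\tilde P$ needs only $\mathcal O(n^2\log n)$ particles, or $\mathcal O(n^3\log^3n)$ moves.

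Repeating the algorithm does not reveal the error. Take exact mutation, the schedule of [4] and $N=n^3$. By Theorem 3.3(b), with probability tending to one, two independent runs agree up to a factor $1+o(1)$. Both are nevertheless too small by a factor $n^{\Theta(\log n)}$.

## 4 Summary

For universal schedules, exact mutation and small $\delta$, the optimal cost of the algorithm of [7] is $\Theta(n^4\log^4n)$ moves. The obstruction is a bias that comes from using the same particles to choose the weights and to evaluate them. On almost all matrices, no other kernel gives an accurate run at a lower order of cost.

These bounds concern this algorithm and not the complexity of the permanent itself. For general kernels we have shown that a weight or a running estimate must fail. We have identified the final estimate as the one that fails only for exact or nearly exact mutation, and in the setting of Theorem 3.4. Lemma 3.3 does not cover schedules tailored to the input, although Theorem 3.2 applies to them under (A1–2). Slowly mixing kernels combined with occasional or low-variance resampling are also not covered.

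## A Technical Results for Section 3

We use the following Chernoff bound. If $\xi$ is an average of $N$ i.i.d. variables in $[0,4m]$ with mean one, and $6\zeta\le1$, then
$$
\mathbb P(|\xi-1|>6\zeta)\le2\exp\Big(-\frac{36\zeta^2N}{12m}\Big)=2m^{-3}.\tag{5}
$$

Let $\mu_{p,j}$ be the probability on $\mathsf M_j$ proportional to $\lambda_p^{k(M)}$, and put $\chi_p(j)=\mu_{p,j}(g_p^2)/\bar g_p(j)^2$. The following telescoping estimate is in the spirit of [12]. For perfect matchings and a particular schedule, [5, Lemma 7] gives a constant bound.

**Lemma A.1.** *Under (A1), $\sum_{p<r}(\chi_p(j)-1)\le2+3\log(2n)$ for every $j$.*

*Proof.* Fix $j$ and drop it from the notation. Put
$$
k'=k-\kappa_j,\qquad d_p=\mu_p(k'),\qquad\Delta_p=\log(\lambda_p/\lambda_{p+1}),\qquad f_p=e^{-\Delta_pk'},\qquad\bar f_p=\mu_p(f_p).
$$
The sequence $d_p$ is non-increasing and $d_0\le n$. Also $\bar f_p\ge\bar g_p\ge1/2$, so $\chi_p=\mu_p(f_p^2)/\bar f_p^2\le1/\bar f_p\le2$.

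As a function of $k'\ge0$, $f_p$ is decreasing and $\Delta_p$-Lipschitz. Hence
$$
\mathrm{Var}_{\mu_p}(f_p)\le-\Delta_p\mathrm{Cov}_{\mu_p}(k',f_p)=\Delta_p\bar f_p\,(d_p-d_{p+1}).
$$
Jensen's inequality gives $e^{\Delta_pd_{p+1}}\le\mu_{p+1}(1/f_p)=1/\bar f_p\le2$. So, when $d_{p+1}>0$,
$$
\chi_p-1\le\min\{1,\,2(d_p/d_{p+1}-1)\}\le3\log(d_p/d_{p+1}).
$$

The steps with $d_{p+1}>1/2$ therefore contribute at most $3\log(2n)$. At most one step has $d_p>1/2\ge d_{p+1}$, and it contributes at most $1$. Any remaining steps are those with $p\ge t$, where $t$ is the first index with $d_t\le1/2$. For these, $\prod_{p\ge t}\bar f_p\ge\mu_t(k'=0)\ge1/2$. Hence $\sum_{p\ge t}(\chi_p-1)\le\prod_{p\ge t}\chi_p-1\le1$. ∎

*Proof of Theorem 3.3.* We keep the notation of the proof of Theorem 3.2. Since $Y_p=m\pi_p(0)R_p$, the equality in (4) reads
$$
H_{p+1}=\frac{\tau_p}mY_p\,\tilde\xi_p,\qquad
\tilde\xi_p(j)=\xi_p(j)+\frac{\delta w_p^*(j)}{N\pi_p(0)\bar g_p(j)}=\frac{\tilde S_p(j)}{N\pi_p(j)\bar g_p(j)} .
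$$
Consequently
$$
\pi_{p+1}(j)\propto\frac1{\tilde\xi_p(j)},\qquad
\frac{w_{p+1}^N(j)}{w_{p+1}^*(j)}=\frac{\tilde\xi_p(0)}{\tilde\xi_p(j)},\qquad
\frac{Y_{p+1}}{Y_p}=\frac{\langle\xi_p/\tilde\xi_p\rangle}{\langle1/\tilde\xi_p\rangle}.\tag{6}
$$

**Part (a).** Put $e_p=\xi_p-1$. Let $\mathcal G_p$ be the event that $|e_q(j)|\le6\zeta$ for all $q<p$ and all $j$.

Suppose that $m\pi_p(j)\ge1/2$ for all $j$. Then (A2) gives $0\le\tilde\xi_p-\xi_p\le1/N\le\zeta$. Moreover, under $\mathbb E_p$, each $\xi_p(j)$ is an average of $N$ i.i.d. variables in $[0,4m]$ with mean one. If $|e_p|\le6\zeta$, then $|\tilde\xi_p-1|\le7\zeta$. By (6), both $m\pi_{p+1}$ and $w_{p+1}^N/w_{p+1}^*$ are then $1+\mathcal O(\zeta)$. In particular $m\pi_{p+1}\ge1/2$ when $c_0$ is small.

Since $m\pi_0=1$, induction shows that on $\mathcal G_p$ both $m\pi_p$ and $w_p^N/w_p^*$ are $1+\mathcal O(\zeta)$. By (5), $\mathbb P(\mathcal G_r)\ge1-2rm^{-2}\ge1-2/m$.

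**Part (b).** On $\mathcal G_r$ we have $\langle1/\xi_p\rangle=1-\langle e_p\rangle+(1+\mathcal O(\zeta))\langle e_p^2\rangle$. Hence (6) gives
$$
\log\frac{Y_{p+1}}{Y_p}=\langle e_p\rangle-(1+\mathcal O(\zeta))\langle e_p^2\rangle+\mathcal O\Big(\langle e_p\rangle^2+\frac1N\Big).\tag{7}
$$

Consider first the linear term. On $\mathcal G_p$, $\langle\xi_p\rangle$ is conditionally an average of $N$ i.i.d. variables in $[0,4]$ with mean one. So the variables $\mathbb I_{\mathcal G_p}\langle e_p\rangle$ are martingale differences, with total variance at most $4r/N\le4\zeta^2/\log m$. By the inequalities of Chebyshev and Markov, outside an event of probability $8/\log m$,
$$
\Big|\sum_p\mathbb I_{\mathcal G_p}\langle e_p\rangle\Big|\le\zeta,\qquad
\sum_p\mathbb I_{\mathcal G_p}\langle e_p\rangle^2\le\zeta^2 .
$$

For the quadratic term, $\mathbb E_p\langle e_p^2\rangle=(\langle\chi_p/\pi_p\rangle-1)/N$. By part (a) and Lemma A.1, on $\mathcal G_r$,
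$$
\sum_p\mathbb E_p\langle e_p^2\rangle=\frac mN(1+\mathcal O(\zeta))\big(r+\mathcal O(\log n)\big)-\frac rN=(1+\mathcal O(\zeta))\frac{n^2r}N+\mathcal O(\zeta^2).
$$
On $\mathcal G_p$, the formula for the fourth moment of an i.i.d. average gives
$$
\mathbb E_p\big[\langle e_p^2\rangle^2\big]\le\langle\mathbb E_pe_p^4\rangle\le3(4m/N)^2+(4m/N)^3\le C(m/N)^2 .
$$
So the martingale $\sum_p\mathbb I_{\mathcal G_p}(\langle e_p^2\rangle-\mathbb E_p\langle e_p^2\rangle)$ has variance at most $Cr(m/N)^2$. Outside an event of probability $C/\log m$, its absolute value is at most $\zeta\sqrt{mr/N}\le\zeta(1+n^2r/N)$.

Now sum (7) over $p$. The claim follows because $r/N\le\zeta^2$, $Y_0=1$ and $\log R_r=\log Y_r-\log(m\pi_r(0))=\log Y_r+\mathcal O(\zeta)$.

**Part (c).** Let $F_p=S_p(0)/(X_p(0)\bar g_p(0))$ if $X_p(0)\ge N/(8m)$, and let $F_p=1$ otherwise. On $\mathcal G_r$ we have $X_p(0)\ge S_p(0)\ge N/(8m)$ for all $p<r$, so $\tilde P/\Xi_r(0)=\prod_pF_p$.

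Condition on the past and on the classes of the particles in generation $p$. The particles in class $0$ are then i.i.d. with law $\mu_{p,0}$. Hence
$$
\mathbb E_pF_p=1,\qquad\mathbb E_pF_p^2\le1+\frac{8m}N(\chi_p(0)-1).
$$
By Lemma A.1, $\prod_pF_p$ has mean one and variance at most $e^{C\zeta^2}-1$. Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 3.4.* Here $g_p\equiv1$, $S_p=X_p$, $w_p^*(u,v)=n$ and $D_0=R_0=1$. The second claim follows from the first, Theorem 3.1 with $s=0$, and Markov's inequality. It remains to control the weights.

Write $j\sim j'$ for distinct elements of $U\times V$ that share a coordinate. For $f:\mathcal J\to\mathbb R$, let $\bar f$ be its average over $U\times V$, and define the seminorm
$$
\|f\|=\max\Big\{|f(0)-\bar f|,\ \max_{j\sim j'}|f(j)-f(j')|\Big\}.
$$
Then $\max f-\min f\le3\|f\|$ and $\|f\|\le2\max|f|$. Define an operator $Q$ by
$$
Qf(0)=\frac{f(0)+\bar f}2,\qquad
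Qf(u,v)=\frac{f(u,v)}2+\frac1{4n}\sum_{u'}f(u',v)+\frac1{4n}\sum_{v'}f(u,v').
$$
It preserves $\bar f$ and halves $f(0)-\bar f$. In $Qf(j)-Qf(j')$ with $j\sim j'$, one of the two sums cancels. Hence $\|Qf\|\le\frac34\|f\|$.

Let $\epsilon=1/100$ and $h_p=w_p^*/w_p^N$, so that $h_p(0)=1$. The induction hypothesis at time $p$ is that $\|h_q\|\le\epsilon$ for $q\le p$ and that every class was occupied in all earlier generations. It implies $|h_q-1|\le3\epsilon$ for $q\le p$, and hence $\mathcal W_p$. It holds at $p=0$. We show that it passes from $p$ to $p+1$ with conditional probability at least $1-2m^{-2}$.

Take $p\ge1$ and write $h=h_p$. Let $\rho_t(j)/m$ be the conditional probability that a selected particle lies in class $j$ after $t$ JSV steps. Put $b_t=h\rho_t$. Selection chooses class $j$ with probability proportional to $S_{p-1}(j)/\tilde S_{p-1}(j)$. By (A2) and the hypothesis, this ratio is $1-\mathcal O(1/m)$. So $\|b_0\|\le\epsilon+\mathcal O(1/m)$.

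For large $n$ we have $w_p^N(j)=n/h(j)\ge1$ for $j\ne0$, and the transition probabilities between classes are as follows.

- Any matching in a class $j\ne0$ moves to a given class $j'\sim j$ with probability $\frac1{4n}\min\{1,h(j)/h(j')\}$. It moves to class $0$ with probability $h(j)/(2n^2)$.
- Any perfect matching leaves class $0$ with probability $1/2$. It enters any given other class with probability at most $1/(2n)$.

It follows that $b_{t+1}(0)=Qb_t(0)$ and, for $j\neq0$,
$$
b_{t+1}(j)=b_t(j)+\frac1{4n}\sum_{j'\sim j}\min\Big\{1,\frac{h(j)}{h(j')}\Big\}\big(b_t(j')-b_t(j)\big)+\mathcal O\Big(\frac{\max b_t}n\Big).
$$
Each minimum is at least $1-2\epsilon$. Replacing the minima by $1$ turns the first two terms into $Qb_t(j)$. Therefore
$$
\|b_{t+1}\|\le\Big(\frac34+2\epsilon\Big)\|b_t\|+\frac Cn\max b_t .
$$
Since $\langle\rho_t\rangle=1$, the function $b_t$ takes a value at most $1+3\epsilon$ and a value at least $1-3\epsilon$. So $|b_t-1|\le3\epsilon+3\|b_t\|$. For large $n$, induction on $t$ now gives
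$$
\|b_t\|\le0.8\,\epsilon,\qquad|b_t-1|\le6\epsilon\qquad\text{for all }t\ge1.\tag{8}
$$

Let $\rho$ and $b$ be the values at the end of the mutation. For $p=0$ take $\rho=b\equiv1$, which also satisfy the bounds in (8). In both cases $\rho\ge1/2$. By (5), with conditional probability at least $1-2m^{-2}$,
$$
\Big|\frac{mX_p(j)}{N\rho(j)}-1\Big|\le6\zeta\qquad\text{for all }j.
$$
On this event every class is occupied, and
$$
h_{p+1}(j)=h_p(j)\frac{\tilde S_p(j)}{\tilde S_p(0)}=\frac{b(j)}{b(0)}\big(1+\mathcal O(\zeta+1/m)\big).
$$
By (8), $\|h_{p+1}\|\le0.8\,\epsilon/(1-6\epsilon)+C(\zeta+1/m)$. This is at most $\epsilon$ when $c_0$ is small and $n$ is large. A union bound over the $r\le m$ steps gives $\mathbb P(\mathcal W_r)\ge1-2/m$. ∎
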